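\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Est}{\textsc{Est}}

\title{The Shape of Stationarity Certificates in\\ Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(\delta,\epsilon)$-stationary point of a $G$-Lipschitz function on $\R^d$ is an ordinary $\epsilon$-stationary point of a smoothing of that function by some kernel of width $\delta$. Randomized smoothing fixes the kernel and pays a factor $\sqrt d$. The online-to-non-convex conversion learns the kernel and pays no such factor. We ask which kernels permit this saving. For mixtures of $k$ log-concave distributions, we show that dimension-free complexity is possible when $\epsilon>G/\sqrt k$ and impossible when $\epsilon<G/\sqrt k$. Once $\epsilon$ is a logarithmic factor below this threshold, every randomized algorithm needs $\Omega((d/k)^{1/2-\eta})$ queries, for any fixed $\eta>0$. In particular, learning the covariance of a Gaussian kernel cannot improve on the dimension exponent $1/2$ of isotropic smoothing. In contrast, exact symmetry of the kernel about the output point can be imposed at a dimension-free cost, although our bound for this is exponential in $G^2/\epsilon^2$.
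\end{abstract}

\section{Introduction}

The gradient of a non-smooth objective $F:\R^d\to\R$ may be large at every point that an efficient algorithm can find \citep{ks22}. Guarantees for such objectives therefore concern \emph{averages} of gradients. An algorithm returns a point $x$ for which some random vector $y$, within distance $\delta$ of $x$, satisfies $\|\E[\nabla F(y)]\|\le\epsilon$. We call the law of $y$ a \emph{certificate}. Equivalently, $x$ is an $\epsilon$-stationary point of the smoothed objective $x'\mapsto\E[F(x'+v)]$, where the \emph{kernel} is the law of $v=y-x$.

There are two established ways to obtain a certificate. Randomized smoothing chooses the kernel in advance, typically an isotropic Gaussian or the uniform distribution on a ball, and runs stochastic gradient descent. The smoothed objective is easy to interpret, but the complexity is $O(\sqrt d\,\delta^{-1}\epsilon^{-4})$. The approach of \citet{zhang20} instead accepts whichever kernel the algorithm produces. The online-to-non-convex conversion of \citet{cmo23} then needs only $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients in any dimension. Its certificate is a cloud of about $\epsilon^{-2}$ consecutive query points.

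\citet{cmo23} also added a requirement on the certificate: its mean must be $x$. This cost them nothing, and it is what makes their guarantee optimal for second-order smooth objectives. Their definition invites the question studied here:
\begin{center}
\emph{How much structure can be demanded of the certificate before the dimension returns?}
\end{center}
For example, the cloud produced by the conversion differs from an isotropic Gaussian in three ways. It is adapted to $F$, it is asymmetric, and it consists of many separate pieces. If adaptivity were responsible for the saving, then a single Gaussian with a learned, perhaps low-rank, covariance would give a dimension-free form of randomized smoothing.

We show that adaptivity is not enough, that asymmetry is not needed, and that the number of pieces is decisive. We allow each piece to be an arbitrary log-concave distribution. This includes point masses, Gaussians of any rank, and uniform distributions on segments or convex bodies. For $G$-Lipschitz objectives and certificates with $k$ pieces, our results are as follows.
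\begin{itemize}
\item \textbf{The optimal dimension exponent.} For every $\eta>0$, accuracy $\epsilon\le c_\eta G/(\sqrt k\log d)$ requires $\Omega((d/k)^{1/2-\eta})$ queries (Corollary~\ref{cor:sqrt}). So with $k\le(G/\epsilon)^{1.99}$ pieces, the exponent $1/2$ of isotropic smoothing is optimal among bounds polynomial in the other parameters. With $4G^2/\epsilon^2$ pieces the exponent is $0$.
\item \textbf{The exact dimension-free threshold.} Dimension-free algorithms exist for every $\epsilon>G/\sqrt k$ (Proposition~\ref{prop:few}) and for no $\epsilon<G/\sqrt k$ (Theorem~\ref{thm:threshold}). With one learned Gaussian, even the accuracy $0.99G$ is out of reach.
\item \textbf{Symmetric certificates.} The threshold is unchanged if every piece must be symmetric about the output point (Theorem~\ref{thm:sym} and Proposition~\ref{prop:few}). Our algorithm for this has nearly linear dependence on $1/\delta$ but exponential dependence on $G^2/\epsilon^2$. We do not know whether the latter is necessary.
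\end{itemize}
The lower bounds do not ask the algorithm to exhibit a certificate. They show that no certificate of the given shape \emph{exists} at its output, even one chosen with full knowledge of $F$.

\section{Definitions and Setup}

Throughout, $F:\R^d\to\R$ is differentiable and $G$-Lipschitz in the Euclidean norm, and $F(0)-\inf F\le\gamma$. We take $0<\epsilon\le G$. Our upper bounds use an oracle that returns unbiased gradient estimates with second moment at most $G^2$. Our lower bounds use $C^\infty$ objectives and an oracle that returns the exact value and all derivatives. They apply to arbitrary randomized algorithms that make a given number of queries anywhere in $\R^d$ and then output a point $\hat x$.

\subsection{Certificates with $k$ Pieces}

A probability measure $\mu$ is \emph{log-concave} if $\mu(\lambda K+(1-\lambda)K')\ge\mu(K)^\lambda\mu(K')^{1-\lambda}$ for all compact $K,K'$ and $\lambda\in(0,1)$. It need not have full-dimensional support. Affine images and convolutions of log-concave measures are log-concave \citep{borell74}. We write $\M_k$ for the set of mixtures, with arbitrary weights, of at most $k$ log-concave measures.

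\begin{Definition}\label{def:measure}
For $x\in\R^d$, $\delta>0$ and $k\ge1$, let
\[
\|\nabla F(x)\|_{\delta,k}=\inf\Big\{\|\E[\nabla F(y)]\|\ :\ \mathrm{law}(y)\in\M_k,\ \ \E[y]=x,\ \ \E\|y-x\|\le\delta\Big\}.
\]
\end{Definition}

We bound $\|y-x\|$ only in expectation so that Gaussians are allowed. The certificates in our upper bounds satisfy $\|y-x\|\le\delta$ almost surely. Our lower bounds never use the constraint $\E[y]=x$.

The one property of log-concave measures that drives the lower bounds is that they cannot put substantial mass on two very different scales.

\begin{Lemma}\label{lem:scale}
If $y$ has a log-concave law and $0<a\le b$, then
\[
\min\big\{\P(\|y\|\le a),\ \P(\|y\|>b)\big\}\le\sqrt{a/b}.
\]
\end{Lemma}
\begin{proof}
For a log-concave $\mu$, an origin-symmetric convex body $K$ and $t\ge1$, we have $1-\mu(tK)\le(1-\mu(K))^{(t+1)/2}$ \citep{ls93,guedon99}. Let $\omega$ be the minimum in the statement and $t=b/a$. If $\omega>0$, then $\omega\le e^{-\omega t/2}\le 2/(e\omega t)$, so $\omega^2\le1/t$.
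\end{proof}

We also fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'\le2$.

\subsection{Related Work}

Averaging gradients over a ball goes back to \citet{goldstein77}, and \citet{zhang20} gave the first dimension-free rates. The rate of \citet{cmo23} is now known to be optimal even with exact gradients \citep{kornowski26}. \citet{zc24} relax the certificate by penalizing its variance in place of bounding its support. These works leave the shape of the certificate free, apart from its mean. Smoothing with a fixed kernel is analyzed by \citet{duchi12} for convex objectives and by \citet{lin22} for non-convex ones.

The closest earlier results are two theorems of \citet{ks22}. The first shows that approaching a point with a small subgradient takes exponentially many queries in the dimension. In our terms, this concerns a certificate made of one point mass and an accuracy that is a small constant times $G$. It cannot extend to log-concave kernels, for which isotropic smoothing gives a polynomial algorithm. The second shows that an efficient black-box smoother must produce a smoothness constant of order $\sqrt d$, up to logarithms. That theorem bounds the regularity of the smoothed function. It does not bound the cost of finding one of its stationary points, and it does not cover a kernel selected for the output point alone. We know of no earlier lower bound for such learned kernels.

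Several of our tools are borrowed. Hiding a chain function by a random rotation follows \citet{ws17}, \citet{carmon20} and \citet{arjevani23}. Confining the queries with a Lipschitz radial term follows \citet{cmo23}. The function in Appendix~\ref{app:spiral} is a high-dimensional relative of the logarithmic spiral of \citet{john61}. Algorithm~\ref{alg:sym} uses the minimum-norm update of \citet{wolfe75} and \citet{zhang20}, and Proposition~\ref{prop:few} uses Maurey's sampling argument \citep{pisier81}.

\section{Symmetric Certificates}

We begin by strengthening the condition $\E[y]=x$ to full symmetry about $x$. Re-centering a certificate at its mean does not achieve this. Nor does the usual descent argument apply, because a large symmetric average does not imply descent. For instance, at the minimizer $0$ of $\max(2t,-t)$, every symmetric average of derivatives away from the kink equals $1/2$.

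The following equality shows that symmetric averages do control descent along a sufficiently long path. It plays the role of Theorem~7 of \citet{cmo23}, with each gradient now averaged symmetrically about the \emph{start} of a step.

\begin{Theorem}\label{thm:identity}
Let $x_{i+1}=x_i+\Delta_i$ for $i=1,\dots,L$, where $x_1$ and $\Delta_1,\dots,\Delta_L$ are fixed. Let $s_0,\dots,s_L$ be independent and uniform on $[-1,1]$, and set
\begin{equation}\label{eq:v}
z=\sum_{l=1}^Ls_l\Delta_l,\qquad v_i=s_0\Delta_i+\sum_{l=1}^{i}s_l\Delta_l+2\sum_{l=i+1}^{L}s_l\Delta_l.
\end{equation}
Each $v_i$ has a symmetric log-concave law, and
\[
\E[F(x_{L+1}+z)]-\E[F(x_1+2z)]=\sum_{i=1}^L\langle\E[\nabla F(x_i+v_i)],\Delta_i\rangle.
\]
\end{Theorem}
\begin{proof}
Each $v_i$ is a sum of independent vectors uniform on symmetric segments, which gives the first claim. Define
\[
\Phi_i=\E F\Big(x_i+\sum_{l<i}s_l\Delta_l+2\sum_{l\ge i}s_l\Delta_l\Big),\qquad
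\varphi_i(t)=\E F\Big(x_i+t\Delta_i+\sum_{l\le i}s_l\Delta_l+2\sum_{l>i}s_l\Delta_l\Big),
\]
with sums over $l\in\{1,\dots,L\}$. Then $\Phi_{i+1}=\varphi_i(1)$. Since $2s_i$ has the law of $s_i$ plus an independent random sign, $\Phi_i=\frac12(\varphi_i(1)+\varphi_i(-1))$. The fundamental theorem of calculus and Fubini's theorem give
\[
\Phi_{i+1}-\Phi_i=\tfrac12\big(\varphi_i(1)-\varphi_i(-1)\big)=\langle\E[\nabla F(x_i+v_i)],\Delta_i\rangle.
\]
Summing over $i$ completes the proof.
\end{proof}

If $\|\Delta_i\|=\rho$ for all $i$, then $\E\|z\|\le\rho\sqrt{L/3}$, and so
\begin{equation}\label{eq:descent}
F(x_{L+1})-F(x_1)\le\sum_{i=1}^L\langle\E[\nabla F(x_i+v_i)],\Delta_i\rangle+G\rho\sqrt{3L}.
\end{equation}
The sum can be of order $-L\rho\epsilon$, which outweighs the last term once $L$ is a large multiple of $G^2/\epsilon^2$.

\subsection{A Dimension-Free Guarantee}

The difficulty in using \eqref{eq:descent} is that $v_i$ depends on the steps taken \emph{after} $x_i$. Algorithm~\ref{alg:sym} therefore builds a tentative path and then tests each step. A failed test improves the certificate at that point, and the rest of the path is rebuilt.

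The subroutine $\Est(x,\mu)$ returns a vector of norm at most $G$ that is within $\epsilon/8$ of $\E_{v\sim\mu}[\nabla F(x+v)]$ with probability $1-\beta$. A median of means, followed by projection onto the ball of radius $G$, does this with $O(G^2\epsilon^{-2}\log(2/\beta))$ queries \citep{minsker15}.

\begin{algorithm}[t]
\caption{Symmetric Certificates by Backtracking}\label{alg:sym}
\begin{algorithmic}
\STATE {\bfseries Input:} $G$, $\delta$, $\epsilon$
\STATE Set $L=\lceil48G^2/\epsilon^2\rceil$, $\rho=\delta/(2L)$, $x_1=0$ and $i=0$
\LOOP
  \FOR{$l=\max(i,1),\dots,L$}
    \STATE If $l>i$, reset $\mu_l$ to the point mass at $0$ and set $a_l=\Est(x_l,\mu_l)$
    \STATE If $\|a_l\|\le\epsilon$, {\bfseries return} $(x_l,\mu_l)$
    \STATE Set $\Delta_l=-\rho a_l/\|a_l\|$ and $x_{l+1}=x_l+\Delta_l$
  \ENDFOR
  \STATE For every $l\le L$, let $\nu_l$ be the law of $v_l$ in \eqref{eq:v} and set $b_l=\Est(x_l,\nu_l)$
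  \IF{$\langle b_l,a_l\rangle\le\|a_l\|^2/2$ for some $l$}
    \STATE Let $i$ be the least such $l$ and set $\lambda=\|a_i\|^2/(8G^2)$
    \STATE Update $a_i\leftarrow(1-\lambda)a_i+\lambda b_i$ and $\mu_i\leftarrow(1-\lambda)\mu_i+\lambda\nu_i$
  \ELSE
    \STATE Begin a new epoch with $x_1\leftarrow x_{L+1}$ and $i\leftarrow0$
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:sym}
Let $K=2+\gamma/(\delta\epsilon)$. With a budget of $(2G/\epsilon)^{O(G^2/\epsilon^2)}K\log K$ stochastic gradients, Algorithm~\ref{alg:sym} produces a point $\hat x$ and a kernel $\mu$ such that
\[
\E\big\|\E_{v\sim\mu}[\nabla F(\hat x+v)]\big\|\le2\epsilon.
\]
The kernel is a finite mixture of symmetric log-concave measures supported in the ball of radius $\delta$.
\end{Theorem}
\begin{proof}
The description of $\mu$ follows from Theorem~\ref{thm:identity} and $\|v_l\|\le2L\rho=\delta$. Suppose first that all calls to $\Est$ succeed. The point $x_l$ moves only when $\mu_l$ is reset, and convex combinations preserve the estimation error. So $a_l$ is always within $\epsilon/8$ of $\E_{v\sim\mu_l}[\nabla F(x_l+v)]$, and any returned pair has mean gradient of norm at most $9\epsilon/8$.

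When an epoch ends, $\langle b_l,\Delta_l\rangle\le-\rho\epsilon/2$ for all $l$. Hence \eqref{eq:descent} gives
\[
F(x_{L+1})-F(x_1)\le-\tfrac38L\rho\epsilon+G\rho\sqrt{3L}\le-\tfrac18L\rho\epsilon=-\delta\epsilon/16.
\]
There are thus at most $1+16\gamma/(\delta\epsilon)\le16K$ epochs.

An update replaces $a_i$ by a vector $a_i'$ with
\[
\|a_i'\|^2\le\|a_i\|^2-\lambda\|a_i\|^2+4\lambda^2G^2=\|a_i\|^2-\frac{\|a_i\|^4}{16G^2},
\]
so it increases $\|a_i\|^{-2}$ by at least $1/(16G^2)$. Let $c_l$ count the updates of $\mu_l$ since its last reset. Whenever the tests are run, every $\|a_l\|$ exceeds $\epsilon$, so $c_l<16G^2/\epsilon^2\le L$. Between consecutive rounds of tests in one epoch, $(c_1,\dots,c_L)$ increases strictly in lexicographic order. An epoch therefore has at most $L^L$ rounds of tests, and the whole run makes at most $Q=64KL^{L+1}$ calls to $\Est$.

Give each call failure probability $\epsilon/(2GQ)$. If the algorithm has not returned after $Q$ calls, output $0$ with the trivial kernel. Failures add at most $\epsilon/2$ to the expectation, and the total number of queries is $O(QL\log(QG/\epsilon))$.
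\end{proof}

\section{From Many Pieces to Few}

Sampling reduces any certificate to $k$ pieces at a loss of $G/\sqrt k$.

\begin{Proposition}\label{prop:few}
For every $k\ge1$, one can find $\hat x$ with $\E\|\nabla F(\hat x)\|_{\delta,k}\le G/\sqrt k+2\epsilon$ in either of the following ways:
\begin{enumerate}
\item with $k$ point masses, using $O(G^2\epsilon^{-2}+G^2\gamma\delta^{-1}\epsilon^{-3})$ stochastic gradients;
\item with $k$ log-concave pieces, each symmetric about $\hat x$, using the budget of Theorem~\ref{thm:sym}.
\end{enumerate}
\end{Proposition}
\begin{proof}
If $g_1,\dots,g_k$ are i.i.d.\ with norm at most $G$, then $\E\|\frac1k\sum_jg_j\|\le\|\E g_1\|+G/\sqrt k$. For the first part, apply Corollary~9 of \citet{cmo23} with radius $\delta/2$. Within the stated budget, it yields points $w_1,\dots,w_T$ in a ball of radius $\delta/2$ with $\E\|\frac1T\sum_t\nabla F(w_t)\|\le2\epsilon$. Sample $k$ of them with replacement and output their mean. For the second part, sample $k$ components of the kernel in Theorem~\ref{thm:sym} according to their weights, and mix them uniformly.
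\end{proof}

A single piece suffices if we accept a dependence on $d$. Averaging $F$ over a ball of radius $\delta$ changes its values by at most $G\delta$ and makes it $O(\sqrt d\,G/\delta)$-smooth \citep{duchi12}. Stochastic gradient descent \citep{gl13} then achieves $\E\|\nabla F(\hat x)\|_{\delta,1}\le\epsilon$ with
\begin{equation}\label{eq:smoothing}
O\left(\frac{\sqrt d\,G^3(\gamma+G\delta)}{\delta\epsilon^4}\right)
\end{equation}
queries. We next show that the term $G/\sqrt k$ and the exponent of $d$ in \eqref{eq:smoothing} are both optimal.

\section{Lower Bounds}

We say that an algorithm \emph{attains accuracy $\epsilon$ with $k$ pieces} if $\E\|\nabla F(\hat x)\|_{\delta,k}\le\epsilon$ for every $G$-Lipschitz $F\in C^\infty(\R^d)$ with $F(0)-\inf F\le\gamma$.

\begin{Theorem}\label{thm:threshold}
For every $k\ge1$ and $\alpha\in(0,1)$ there is a constant $C$ with the following property. If $\gamma\ge CG\delta$ and $d\ge C$, then attaining accuracy $\alpha G/\sqrt k$ with $k$ pieces requires at least $(\log d)/C$ queries.
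\end{Theorem}

The proof is in Appendix~\ref{app:spiral}. Our main result shows that slightly further below the threshold, the cost is polynomial in $d$.

\begin{Theorem}\label{thm:tree}
Let $B\ge2$, $D\ge1$ and $k\ge1$ be integers. Suppose that
\[
\gamma\ge8G\delta,\qquad \epsilon\le\frac{G}{27BD\sqrt k},\qquad d\ge10^{10}k(BD)^7(24B)^{2D}.
\]
Then attaining accuracy $\epsilon$ with $k$ pieces requires at least $B^D$ queries.
\end{Theorem}

\begin{Corollary}\label{cor:sqrt}
For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. If $\gamma\ge8G\delta$, $d\ge Ck$ and $\epsilon\le G/(C\sqrt k\log d)$, then attaining accuracy $\epsilon$ with $k$ pieces requires at least $(d/k)^{1/2-\eta}/C$ queries.
\end{Corollary}

To compare this with \eqref{eq:smoothing}, fix $\nu\in(0,2]$ and allow $k\le(G/\epsilon)^{2-\nu}$ pieces. Take $\gamma=8G\delta$ and $G/\epsilon=(C\log d)^{2/\nu}$. The corollary applies for large $d$, and both $k$ and $G/\epsilon$ are polylogarithmic in $d$. Hence no algorithm has complexity $d^a\,\mathrm{poly}(G/\epsilon,\gamma/(G\delta))$ with $a<1/2$, while \eqref{eq:smoothing} achieves $a=1/2$ without learning the kernel at all. In contrast, Proposition~\ref{prop:few} achieves $a=0$ for $k\ge4G^2/\epsilon^2$.

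\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Choose $B$ with $\log B/(2\log(25B))\ge1/2-\eta$. There is $C_B\ge1$ such that $10^{10}(BD)^724^{2D}\le C_B25^{2D}$ for all $D\ge1$. Put $X=d/(C_Bk)$ and $D=\lfloor\log X/(2\log(25B))\rfloor$. For $C$ large enough, $1\le D\le\log d$ and Theorem~\ref{thm:tree} applies. It gives $B^D\ge X^{1/2-\eta}/B$.
\end{proof}

\subsection{Chains}

Both theorems follow by hiding a function of $n$ variables in $\R^d$ so that each query reveals at most one new variable.

\begin{Definition}\label{def:chain}
A $1$-Lipschitz function $f\in C^\infty(\R^n)$ is a \emph{chain} with amplitude $A\ge1$, resolution $r\in(0,1]$ and $k$-piece margin $\epsilon_0$ if:
\begin{enumerate}
\item[(i)] $|f(y)|\le A$ and $|\langle\nabla f(y),y\rangle|\le A$ for all $y$;
\item[(ii)] for each $j\le n$, if $|y_i|<r$ for all $i\ge j$, then $f(y)=f(y_1,\dots,y_j,0,\dots,0)$;
\item[(iii)] $\|\E[\nabla f(y)]\|\ge\epsilon_0$ whenever $\mathrm{law}(y)\in\M_k$ and $\E|y_n|\le2$.
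\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:embed}
Suppose such a chain exists. Let $\eta,\beta\in(0,1)$, and suppose that
\[
\gamma\ge2AG\delta,\qquad d\ge\max\left\{2n,\ 3136\Big(\frac{A}{\eta r}\Big)^2\log\frac{2n^2}{\beta}\right\}.
\]
For every algorithm making fewer than $n$ queries, there is a $G$-Lipschitz $F\in C^\infty(\R^d)$ with $F(0)-\inf F\le\gamma$ such that $\|\nabla F(\hat x)\|_{\delta,k}\ge(\epsilon_0-2\eta)G$ with probability at least $1-\beta$.
\end{Lemma}

The proof is in Appendix~\ref{app:embed}. To reach the exponent $1/2$, we need a chain whose length is nearly $A/r$ and whose margin is only logarithmically small.

\subsection{Proof of Theorem~\ref{thm:tree}}

The classical chain of \citet{carmon20} has Lipschitz constant of order $\sqrt n$, because all of its links can be active at once. We instead arrange the coordinates in a $B$-ary search tree whose weights sum to one at each level. A node selects a child according to which of a few coordinates are large. By Lemma~\ref{lem:scale}, a log-concave distribution essentially follows a single branch, so much of its mean gradient lies on only $BD$ coordinates. All partial derivatives will be nonnegative, which rules out cancellation.

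\paragraph{The function.}
Set $n=B^D$, $m=BD$, $\lambda_h=16m^2(24B)^{h-1}$ and $\Lambda=\lambda_{D+1}$. Define odd functions $\psi$ and $a_\lambda$, and an even function $w_\lambda$, by
\[
\psi'(t)=1-\theta(|t|-2),\qquad a_\lambda'(t)=\theta(|t|-1)\big(1-\theta(|t|/\lambda-2)\big),\qquad w_\lambda(t)=\theta(|t|/\lambda-1).
\]
They are smooth, and for $\lambda\ge2$ they have the following properties.
\begin{itemize}
\item $\psi'=1$ for $|t|\le2$, $\psi'=0$ for $|t|\ge3$, and $|\psi|\le3$.
\item The \emph{ramp} $a_\lambda$ vanishes for $|t|\le1$. Its slope is $1$ for $2\le|t|\le2\lambda$ and $0$ for $|t|\ge3\lambda$. Also $|a_\lambda|\le3\lambda$.
\item The \emph{switch} $w_\lambda$ is $0$ for $|t|\le\lambda$ and $1$ for $|t|\ge2\lambda$. Moreover $|w_\lambda'|\le2/\lambda$, and $w_\lambda'\ne0$ only where $a_\lambda'=1$.
\end{itemize}

The root of the tree is the interval $\{1,\dots,n\}$, of height $D$. An interval $I$ of height $h\ge1$ splits into consecutive children $I_1,\dots,I_B$ of equal length. Its \emph{separators} are $c_l=\max I_l$ for $l<B$. The leaves are singletons. Every $c<n$ is a separator of exactly one interval $I(c)$, the smallest one containing $c$ and $c+1$.

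For a leaf, let $f_{\{c\}}(y)=\psi(y_c)$. For $I$ of height $h\ge1$, write $w=w_{\lambda_h}$ and let
\[
f_I(y)=\sum_{l<B}a_{\lambda_h}(y_{c_l})+\sum_{l\le B}\pi_l(y)f_{I_l}(y),
\]
where
\[
\pi_l=\big(1-w(y_{c_l})\big)\prod_{j<l}w(y_{c_j})\quad\text{for }l<B,\qquad \pi_B=\prod_{j<B}w(y_{c_j}).
\]
Finally, let $f=f_{\{1,\dots,n\}}+a_\Lambda(y_n)$. The weights $\pi_l$ are nonnegative and sum to one. Let $W_I(y)$ be the product of the weights on the path from the root to $I$, with $W_I=1$ at the root. The $W_I$ sum to one at each height.

\paragraph{Size and monotonicity.}
An interval of height $h$ satisfies $|f_I|\le\lambda_{h+1}/8$. This holds for leaves since $3\le2m^2$, and the inductive step is $3(B-1)\lambda_h+\lambda_h/8\le3B\lambda_h=\lambda_{h+1}/8$.

With the values $f_{I_l}$ held fixed, the average $\sum_l\pi_lf_{I_l}$ is affine in each switch value $w(y_c)\in[0,1]$ and is bounded by $\lambda_h/8$. Its slope in that value is therefore at most $\lambda_h/4$ in magnitude. So differentiating a switch contributes at most $(\lambda_h/4)(2/\lambda_h)=1/2$, and only where the corresponding ramp has slope $1$. The coordinate $y_c$ occurs only in its ramp, its switch and its leaf. Thus, for $c<n$ with $I(c)$ of height $h$, the chain rule gives
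\begin{equation}\label{eq:partial}
\partial_cf=W_{I(c)}\,b_c+W_{\{c\}}\psi'(y_c),\qquad \tfrac12a_{\lambda_h}'(y_c)\le b_c\le\tfrac32a_{\lambda_h}'(y_c).
\end{equation}
Likewise $\partial_nf=a_\Lambda'(y_n)+W_{\{n\}}\psi'(y_n)$. It follows that
\[
0\le\partial_cf\le\tfrac52,\qquad\sum_c\partial_cf\le\tfrac32(B-1)D+2\le2m,\qquad\|\nabla f\|\le\sqrt{5m}\le3\sqrt m.
\]
We also have $|f|\le\Lambda/8+3\Lambda\le4\Lambda$. The supports of $a_\lambda'$ and $\psi'$ give
\[
|\langle\nabla f(y),y\rangle|\le\tfrac92B\sum_{h\le D}\lambda_h+3+3\Lambda\le\tfrac38\Lambda+3+3\Lambda\le4\Lambda.
\]

\paragraph{One coordinate at a time.}
Suppose $|y_i|<1$ for all $i\ge j$. The ramps and switches of these coordinates vanish, so they can affect $f$ only through their leaves. If $c>j$, then $c$ lies in a child of $I(c-1)$ to the right of the separator $c-1$. Hence $W_{\{c\}}$ has the switch of $y_{c-1}$ as a factor, and this is zero. So $f(y)=f(y_1,\dots,y_j,0,\dots,0)$.

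\paragraph{The mean gradient.}
First let $y$ be log-concave. Call $c<n$ \emph{wide} if $\P(|y_c|\le2)\le1/(4m)$, and \emph{narrow} otherwise. By Lemma~\ref{lem:scale}, a narrow coordinate has $\P(|y_c|>2\lambda_1)\le\lambda_1^{-1/2}=1/(4m)$.

Walk down from the root. At each interval, enter the child ending at its first narrow separator, or the last child if there is none. This walk depends only on the law of $y$. Let $S$ consist of $n$ and all separators of the visited intervals, so that $|S|\le(B-1)D+1\le m$. Let $\{c^*\}$ be the final leaf. If the walk always took the last child, then $c^*=n$. Otherwise $c^*$ is the narrow separator used on the last occasion that it did not.

Call a point $y$ \emph{typical} if $|y_n|\le2\Lambda$, every wide $c\in S$ has $|y_c|>2$, and every narrow $c\in S$ has $|y_c|\le2\lambda_1$. This has probability at least $3/4-\P(|y_n|>2\Lambda)$. We claim that
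\begin{equation}\label{eq:typical}
\max_{c\in S}\partial_cf(y)\ge\tfrac12\qquad\text{for every typical }y.
\end{equation}
Suppose not. We show by induction that $W_I(y)=1$ along the walk. If $W_I=1$ at a visited interval of height $h$, then \eqref{eq:partial} forces $|y_c|\notin[2,2\lambda_h]$ for each of its separators. A wide separator then has $|y_c|>2\lambda_h$, so its switch is $1$. A narrow separator has $|y_c|<2$, so its switch is $0$. Therefore the child chosen by the walk has weight $1$. This proves $W_{\{c^*\}}=1$, and it also shows $|y_{c^*}|<2$ if $c^*<n$. If $c^*=n$, the same bound follows from $a_\Lambda'(y_n)<1/2$ and $|y_n|\le2\Lambda$. In both cases $\partial_{c^*}f\ge\psi'(y_{c^*})=1$, a contradiction.

Now let $\mathrm{law}(y)\in\M_k$ and $\E|y_n|\le\Lambda/2$. Let $\bar S$ be the union of the sets $S$ of the components, so $|\bar S|\le km$. Apply \eqref{eq:typical} to each component. Nonnegativity of the partial derivatives and Markov's inequality give
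\[
\sum_{c\in\bar S}\E[\partial_cf(y)]\ge\tfrac12\Big(\tfrac34-\P(|y_n|>2\Lambda)\Big)\ge\tfrac14.
\]
By Cauchy--Schwarz, $\|\E[\nabla f(y)]\|\ge1/(4\sqrt{km})$.

\paragraph{Rescaling.}
Let $s=\Lambda/4$. We have shown that $y\mapsto f(sy)/(3s\sqrt m)$ is a chain with
\[
A=4,\qquad 1/r=4m^2(24B)^D,\qquad\epsilon_0=\frac1{12m\sqrt k}.
\]
Apply Lemma~\ref{lem:embed} with $\eta=\epsilon_0/4$ and $\beta=1/10$. Here $A/(\eta r)=768m^3\sqrt k\,(24B)^D$ and $\log(20n^2)\le3m$. Since $3\cdot3136\cdot768^2<10^{10}$, the assumed dimension suffices. Any algorithm with fewer than $n=B^D$ queries therefore has, on some admissible $F$,
\[
\E\|\nabla F(\hat x)\|_{\delta,k}\ge\frac9{10}\cdot\frac{G}{24m\sqrt k}>\frac G{27m\sqrt k}\ge\epsilon.
\]
This proves Theorem~\ref{thm:tree}. \qed

\begin{Remark}
Log-concavity entered only through closure under linear maps and Lemma~\ref{lem:scale}. Consider any class of pieces that is closed under linear maps and satisfies that lemma with $C_0(a/b)^\kappa$ in place of $\sqrt{a/b}$, for fixed $C_0,\kappa>0$. Taking $\lambda_1=\max\{24,(4C_0m)^{1/\kappa}\}$ changes the required dimension only by a factor polynomial in $m$. So Corollary~\ref{cor:sqrt} holds for that class as well, with $C$ depending also on $C_0$ and $\kappa$.
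\end{Remark}

\section{Conclusion}

The online-to-non-convex conversion certifies stationarity with about $G^2/\epsilon^2$ points. We have shown that this number cannot be reduced in any dimension-free method, even if each point is replaced by an arbitrary log-concave distribution. With polynomially fewer pieces, the dimension exponent jumps from $0$ to the value $1/2$ of isotropic smoothing. On the other hand, the requirement that the certificate be unbiased can be strengthened to exact symmetry without any dependence on the dimension.

Two quantitative questions remain. The first is whether symmetric certificates can be found with a dimension-free budget polynomial in $G/\epsilon$. The second concerns accuracies a constant factor below $G/\sqrt k$, where our bounds leave the dependence on the dimension between $\log d$ and $\sqrt d$.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

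The substitution $F\mapsto G\delta F(\cdot/\delta)$ lets us assume $G=\delta=1$. Let $R=14A/\eta$ and $\phi(t)=\frac\pi2\theta(t/R-1)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_n\in\R^d$, define
\[
F_U(x)=\cos\phi(\|x\|)\,f(U^\top x)+\int_0^{\|x\|}\sin\phi(t)\,\mathrm dt.
\]
This function is smooth and satisfies $F_U(0)-\inf F_U\le2A$. It does not depend on $U$ where $\|x\|\ge2R$.

\paragraph{Mean gradients.}
Write $h(y)=U\nabla f(U^\top y)$, $p(y)=\cos\phi(\|y\|)$ and $q(y)=\sin\phi(\|y\|)\,y/\|y\|$, with $q(0)=0$. Both $p$ and $q$ are $(\pi/R)$-Lipschitz, and
\[
\nabla F_U(y)=p(y)h(y)+q(y)+f(U^\top y)\nabla p(y).
\]
Let $y$ be any random vector with $\E\|y-x\|\le1$, and put $g=\E[h(y)]$. Since $\|h\|\le1$ and $A\ge1$, property (i) gives
\[
\|\E[\nabla F_U(y)]-p(x)g-q(x)\|\le3\pi A/R,\qquad|\langle g,x\rangle|\le A+1\le2A.
\]
If $\|x\|\le R$, then $p(x)g+q(x)=g$. If $\|x\|>R$, the projection $g_\perp$ of $g$ onto $x^\perp$ is within $2A/R$ of $g$, and
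\[
\|p(x)g_\perp+q(x)\|^2=p(x)^2\|g_\perp\|^2+1-p(x)^2\in\big[\|g_\perp\|^2,1\big].
\]
As $(3\pi+4)A/R\le\eta$, in both cases
\begin{equation}\label{eq:sandwich}
\|g\|-\eta\le\|\E[\nabla F_U(y)]\|\le1+\eta.
\end{equation}
Taking $y=x$ shows that $F=F_U/(1+\eta)$ is $1$-Lipschitz.

If $\|x\|>2R$, then $p(x)=0$ and $\|q(x)\|=1$, so $\|\E[\nabla F_U(y)]\|\ge1-\eta\ge\epsilon_0-\eta$. If instead $|\langle u_n,x\rangle|\le1$ and $\mathrm{law}(y)\in\M_k$, then property (iii) applies to $U^\top y$. It gives $\|g\|\ge\epsilon_0$, and \eqref{eq:sandwich} yields the same lower bound. Since $\epsilon_0\le1$, we conclude that
\begin{equation}\label{eq:bad}
\|\nabla F(x)\|_{\delta,k}\ge\epsilon_0-2\eta\qquad\text{whenever }\|x\|>2R\text{ or }|\langle u_n,x\rangle|\le1.
\end{equation}

\paragraph{Hiding the last direction.}
Draw $U$ uniformly at random. We may assume that the algorithm makes exactly $n-1$ queries $x_1,\dots,x_{n-1}$ and outputs $x_n$. Consider a simulated run in which the $t$th query is answered with $f(y_1,\dots,y_t,0,\dots,0)$ in place of $f$. In this run, $x_t$ depends only on the algorithm's seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

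A uniform unit vector $u\in\R^{d'}$ satisfies $\P(|\langle u,x\rangle|\ge r)\le2\exp(-d'r^2/(2\|x\|^2))$ \citep{ball97}. So, except with probability $2n^2\exp(-dr^2/(16R^2))\le\beta$, every $t\le n$ satisfies
\[
\|x_t\|>2R\qquad\text{or}\qquad|\langle u_i,x_t\rangle|<r\ \text{ for all }i\ge t.
\]
On this event, property (ii) shows that the function used for the $t$th answer agrees with $F$ in a neighborhood of $x_t$. By induction, the simulated and real runs coincide. The output then satisfies the condition in \eqref{eq:bad}, because $r\le1$. Averaging over $U$ gives a fixed $U$ for which this happens with probability at least $1-\beta$ over the seed. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:spiral}

We build a function whose gradient turns from $e_1$ to $e_2$ to $e_3$, and so on, at increasing scales. Each turn is so slow that the gradient is nearly a constant unit vector under any log-concave law.

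\paragraph{The function.}
Let $\ell\ge100$ and $n\ge2$. Below, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in $n$ and in the distributions involved. Let $\zeta$ be the odd function with $\zeta'(t)=\theta(|t|-1)$. It is $1$-Lipschitz, vanishes on $[-1,1]$, and satisfies $|\zeta(t)-t|\le2$. For $j\le n$, write $y_{\ge j}=(y_j,\dots,y_n)$ and set
\[
\rho_j(y)=\frac{\|(\zeta(y_j),\dots,\zeta(y_n))\|}{\sqrt n},\qquad\tau_j(y)=\theta\Big(\frac{\log\rho_j(y)}\ell-j\Big),
\]
with $\tau_j=0$ when $\rho_j=0$. Each $\tau_j$ is smooth, and
\begin{equation}\label{eq:rho}
\big|\rho_j(y)-\|y_{\ge j}\|/\sqrt n\big|\le2.
\end{equation}
Since $\rho_{j-1}\ge\rho_j$, the inequality $\tau_j>0$ forces $\tau_{j-1}=1$. So $(\tau_1,\dots,\tau_n)$ has the form $(1,\dots,1,s,0,\dots,0)$ and is determined by $\tau=\sum_j\tau_j$.

Use the conventions $y_{n+1}=0$ and $e_{n+1}=0$. Define a $(\pi/2)$-Lipschitz curve on $[0,n]$ by
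\[
\Gamma(j-1+s)=\cos(\pi s/2)\,e_j+\sin(\pi s/2)\,e_{j+1},\qquad s\in[0,1].
\]
Our function is
\[
f(y)=\langle\Gamma(\tau(y)),y\rangle=y_1+\sum_{j=1}^n\Big[\Big(\cos\frac{\pi\tau_j}2-1\Big)y_j+\sin\frac{\pi\tau_j}2\,y_{j+1}\Big].
\]
The second expression shows that $f$ is smooth and satisfies property (ii) with $r=1$.

The gradient of $\tau_j$ vanishes unless $0<\tau_j<1$, which holds for at most one $j$. For that $j$, we have $\|\nabla\tau_j\|\le2/(\ell\sqrt n\rho_j)$, and \eqref{eq:rho} gives $\|y_{\ge j}\|\le2\sqrt n\rho_j$. Hence
\begin{equation}\label{eq:turn}
\|\nabla f(y)-\Gamma(\tau(y))\|\le2\pi/\ell.
\end{equation}

Put $Y=\sqrt n\,e^{n\ell}$. If $\tau(y)=n$, then $f(y)$ and $\nabla f(y)$ vanish. Otherwise let $j$ be the first index with $\tau_j<1$. Then $\|y_{\ge j}\|\le2Ye^\ell$, and both $\Gamma(\tau(y))$ and $\nabla f(y)$ are supported on coordinates $i\ge j$. So $|f(y)|$ and $|\langle\nabla f(y),y\rangle|$ are at most $2Ye^\ell(1+2\pi/\ell)$.

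\paragraph{Concentration of $\tau$.}
Let $y$ be log-concave, $\kappa=\ell^{-1/2}$, and $0\le t\le n-2\kappa$. We claim that
\begin{equation}\label{eq:conc}
\min\big\{\P(\tau\le t),\ \P(\tau\ge t+2\kappa)\big\}\le2e^{-\sqrt\ell/4}.
\end{equation}
The interval $[t,t+2\kappa]$ contains $[j-1+s,\,j-1+s+\kappa]$ for some $j$ and some $s\in[0,1-\kappa]$. The first event implies $\tau_j\le s$, and the second implies $\tau_j\ge s+\kappa$. Let $\sigma=\max\{x:\theta(x)\le s\}\ge0$ and $a=e^{\ell(j+\sigma)}$. As $\theta'\le2$, the two events imply $\rho_j\le a$ and $\rho_j\ge ae^{\sqrt\ell/2}$, respectively. By \eqref{eq:rho}, they imply $\|y_{\ge j}\|\le2a\sqrt n$ and $\|y_{\ge j}\|>\frac12a\sqrt n\,e^{\sqrt\ell/2}$. Lemma~\ref{lem:scale} now gives \eqref{eq:conc}.

Applying \eqref{eq:conc} on both sides of a median $t^*$ of $\tau$ yields $\P(|\tau-t^*|\ge2\kappa)\le4e^{-\sqrt\ell/4}$. Let $\bar\Gamma(t)=\Gamma(\min(t,n-1))$, which is always a unit vector with nonnegative entries. Then $\E\|\bar\Gamma(\tau)-\bar\Gamma(t^*)\|=o(1)$.

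\paragraph{The margin.}
Now let $\mathrm{law}(y)\in\M_k$, with weights $p_i$, and let $t_i^*$ be a median of $\tau$ under the $i$th component. Nonnegativity of the entries gives
\[
\Big\|\sum_ip_i\bar\Gamma(t_i^*)\Big\|^2\ge\sum_ip_i^2\ge\frac1k.
\]
If $|y_n|\le Y$, then $\tau_n=0$ and so $\Gamma(\tau)=\bar\Gamma(\tau)$. Combining these facts with \eqref{eq:turn}, we obtain
\[
\|\E[\nabla f(y)]\|\ge1/\sqrt k-o(1)-2\P(|y_n|>Y).
\]
Let $b=Y/\ell$. By Markov's inequality, $y\mapsto f(by)/(b(1+2\pi/\ell))$ is a chain with
\[
A=2\ell e^\ell,\qquad r=\ell/Y,\qquad\epsilon_0=1/\sqrt k-o(1).
\]

Choose $\ell$ large and $\eta=\beta$ small, depending only on $k$ and $\alpha$, so that $(1-\beta)(\epsilon_0-2\eta)>\alpha/\sqrt k$. Since $A/r=2\sqrt n\,e^{(n+1)\ell}$, Lemma~\ref{lem:embed} applies whenever $\gamma\ge2AG\delta$ and $d\ge e^{C'n}$, for a constant $C'=C'(k,\alpha)$. Taking $n=\lfloor(\log d)/C'\rfloor$ proves the theorem. \qed

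\end{document}
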